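# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR A DIFFERENTIAL INCLUSION PROBLEM, WITH A CORRECTED ENDPOINT HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

*Frankowska's maximum principle is derived from the Hahn–Banach theorem, Baire's theorem and one integration by parts. Its printed statement is false for a general endpoint cost. We prove it as printed for locally Lipschitz and for directionally Lipschitz costs, and for arbitrary costs under an endpoint estimate that the original proof uses tacitly.*

## Introduction

A control system whose admissible controls depend on the state,

$$\dot x=f(x,u),\qquad u\in U(x),$$

can be studied, following Ważewski [14], through the differential inclusion

$$\dot x\in F(x),\tag{0.1}$$

where $F(x)=f(x,U(x))$. Suppose that $z$ minimizes $g(x(0),x(1))+\int_0^1\varphi(x(t))\,dt$ among the solutions of (0.1), with $\varphi$ Lipschitz. Frankowska [3, Theorem 2.1] extended the Pontryagin principle [8] to this problem. Under a surjectivity hypothesis (H) on the linearized inclusion, her theorem asserts that some arc $q$ satisfies

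$$-\dot q(t)\in\partial_a\varphi(z(t))+DF(z(t),\dot z(t))^\star(q(t))\quad\text{a.e.},\tag{0.2}$$

$$(-q(0),q(1))\in\partial_a g(z(0),z(1)).\tag{0.3}$$

The convex case goes back to Aubin and Clarke [1], and [4] is a longer companion to [3]. Polovinkin [6], [7] computes polar cones to solution sets of conic inclusions and obtains adjoint inclusions by a direct variational method. Bivas and Minkov [2] treat linearization by Clarke cones.

The proof in [3] works in the dual of a Sobolev space. It shows that a sum of three convex sets is closed there, applies a separation theorem, and recovers the regularity and boundary values of $q$ from an abstract Green formula. A measurable selection argument and the return to pointwise conditions are left to another paper.

Here we constrain the state to be the integral of the velocity, and define $q$ as a primitive of the multipliers of that constraint. The regularity of $q$ is then automatic, and (0.2), (0.3) are read from the single inequality (2.3). No closed sum lemma, Green formula, subdifferential calculus or selection theorem is needed.

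The tools are classical, and only their arrangement is ours. Finding multipliers from a perturbed value function is Rockafellar's method [10]. The category argument is the one behind the Robinson–Ursescu theorem [9], [13]. Treating state and velocity as independent variables is also a familiar device (see for example [2]).

One correction is unavoidable. The statement in [3] allows any $g$ with values in $\mathbb R\cup\{+\infty\}$, and **in that generality it is false**, even for continuous $g$ and $F\equiv\{0\}$. We keep the hypotheses of [3] on $F$ and $\varphi$, and its conclusion, and prove the following under (H).

- For every $g$, the arc $q$ exists if and only if zero minimizes the linearized problem.
- For every $g$, this is the case under the endpoint estimate (iv) below, which [3] uses without assuming it.
- Nothing need be added to (H) if $g$ is locally Lipschitz, regularly Gâteaux differentiable or directionally Lipschitz at the endpoints of $z$.

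Section 1 contains the definitions and a measurability lemma. In section 2 we state the theorem and reduce it to an abstract multiplier rule, which is proved in section 3. Section 4, on which that proof does not depend, gives the counterexamples and the directionally Lipschitz case.

## 1. Asymptotic cones, differentials and gradients.

The definitions are those of [3]. Let $K\subset\mathbb R^N$ be any set and let $x\in K$. The intermediate tangent cone $I_K(x)$ consists of the $u$ with $\operatorname{dist}(x+hu,K)=o(h)$ as $h\to0+$. Equivalently, for each sequence $h_k\to0+$ there are $u_k\to u$ with $x+h_ku_k\in K$. It is a closed cone containing $0$.

**(1.1) Definition.** The asymptotic tangent cone is

$$I_K^\infty(x)=\{u: u+I_K(x)\subset I_K(x)\}.$$

For $y\in F(x)$, the map $DF(x,y)$ has graph $I^\infty_{\operatorname{graph}(F)}(x,y)$. We write $r\in DF(x,y)^\star(q)$ when $\langle r,u\rangle\le\langle q,v\rangle$ for all $(u,v)$ in this graph.

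The cone $I_K^\infty(x)$ is closed and contained in $I_K(x)$. It is stable under addition, hence convex.

**(1.2) Definition.** If $g$ is finite at $x$, then $i_+^\infty g(x)$ is the function whose epigraph is $I^\infty_{\operatorname{Epi}(g)}(x,g(x))$, and

$$\partial_ag(x)=\{\alpha:\langle\alpha,u\rangle\le i_+^\infty g(x)(u)\ \text{ for all }u\}.$$

If $\varphi:\mathbb R^n\to\mathbb R$ is $\lambda$-Lipschitz, the intermediate cone to its epigraph is the epigraph of the $\lambda$-Lipschitz function

$$i_+\varphi(x)(u)=\limsup_{h\to0+}\frac{\varphi(x+hu)-\varphi(x)}h .$$

Consequently

$$i_+^\infty\varphi(x)(u)=\sup_{v\in\mathbb Q^n}\big[i_+\varphi(x)(u+v)-i_+\varphi(x)(v)\big]\ \ge\ i_+\varphi(x)(u).$$

This function is sublinear and $\lambda$-Lipschitz in $u$. It is Borel in $x$, since $h$ may be taken rational.

**(1.3) Lemma.** *The point of $I_K^\infty(x)$ nearest to $\zeta$ is a Borel function of $(x,\zeta)\in K\times\mathbb R^N$.*

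*Proof.* Let $\sigma(x,u)\ge0$ be Borel in $x$ and continuous in $u$, with $\sigma(x,0)=0$. Put $Z(x)=\{u:\sigma(x,u)=0\}$. Then

$$\operatorname{dist}(\zeta,Z(x))=\sup_{k\in\mathbb N}\ \inf_{u\in\mathbb Q^N}\big(|\zeta-u|+k\sigma(x,u)\big).$$

Indeed, each infimum equals a minimum over $\mathbb R^N$ and is at most the left side. So the minimizers are bounded and cluster in $Z(x)$ as $k\to\infty$, which gives the reverse inequality. The distance is therefore Borel in $(x,\zeta)$.

Taking $\sigma(x,u)=\limsup_{h\to0+}\operatorname{dist}(x+hu,K)/h$, we see that $\delta(x,u)=\operatorname{dist}(u,I_K(x))$ is Borel. Next take

$$\sigma(x,u)=\sup_{v\in\mathbb Q^N}[\delta(x,u+v)-\delta(x,v)],$$

which vanishes exactly when $u+I_K(x)\subset I_K(x)$. Both choices are nonnegative and $1$-Lipschitz in $u$. Thus $\rho(x,\zeta)=\operatorname{dist}(\zeta,I_K^\infty(x))$ is Borel. By the usual formula for projection onto a closed convex set [5], the nearest point is $\zeta-\frac12\nabla_\zeta(\rho^2)(x,\zeta)$, which is Borel as well. ∎

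## 2. The maximum principle for the inclusion.

Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ and $g:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ be arbitrary, and let $\varphi:\mathbb R^n\to\mathbb R$ be Lipschitz. Function spaces consist of maps from $[0,1]$ to $\mathbb R^n$. Write $\gamma x=(x(0),x(1))$, and let $S\subset W^{1,1}$ be the solution set of (0.1). Suppose that $z\in S$, with $g(\gamma z)$ finite, solves

$$\text{minimize }\Big\{g(\gamma x)+\int_0^1\varphi(x(t))\,dt: x\in S\Big\}.$$

We abbreviate

$$C(t)=\operatorname{graph}DF(z(t),\dot z(t)),\qquad \pi_t=i_+^\infty\varphi(z(t)),\qquad\psi=i_+^\infty g(\gamma z).$$

Fix $1<p<\infty$, with conjugate exponent $p_\star$. The hypothesis of [3] reads as follows.

**(H)** To each pair $u,e\in L^p$ there corresponds some $w\in W^{1,p}$ with

(i) $\psi(\gamma w)<+\infty$,

(ii) $(w(t)+u(t),\dot w(t)-e(t))\in C(t)$ a.e.

Moreover, calling $w\in W^{1,p}$ a *variation* when it satisfies (i), (ii) with $u=e=0$,

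(iii) each variation $w$ admits $h_k\to0+$ and $w_k\to w$ in $W^{1,1}$ with $z+h_kw_k\in S$.

Step 1 of the proof in [3] also uses the following property, which does not follow from (H).

(iv) The sequences in (iii) can be chosen so that

$$\liminf_{k\to\infty}\Delta_k\le\psi(\gamma w),\qquad\text{where }\ \Delta_k=\frac{g(\gamma z+h_k\gamma w_k)-g(\gamma z)}{h_k}.$$

**Remark.** For real $s\ge\psi(\gamma w)$, the definition of $\psi$ provides $(c_k,s_k)\to(\gamma w,s)$ with $g(\gamma z+h_kc_k)\le g(\gamma z)+h_ks_k$. Hence (iv) follows from (iii) whenever replacing $c_k$ by $\gamma w_k$ changes the value of $g$ by $o(h_k)$. This happens in each of these cases:

- $g$ is Lipschitz near $\gamma z$, as in the application in [3, §4];
- $g$ is regularly Gâteaux differentiable at $\gamma z$, that is, $[g(\gamma z+hc')-g(\gamma z)]/h\to\langle g'(\gamma z),c\rangle$ as $h\to0+$, $c'\to c$;
- $g$ is Lipschitz on its domain, and the arcs $z+h_kw_k$ have their endpoints in that domain.

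**(2.1) Theorem.** *Assume that (i), (ii) can be solved for all $u,e\in L^p$, and consider the inequality*

$$\psi(\gamma w)+\int_0^1\pi_t(w(t))\,dt\ge0\quad\text{for every variation }w.\tag{L}$$

*(a) Conditions (iii) and (iv) imply (L).*

*(b) Inequality (L) holds if and only if some $q\in W^{1,p_\star}$ satisfies (0.2) and (0.3).*

*In particular, (H) and (iv) give such a $q$ for every $g$. Hypothesis (H) alone gives it when $g$ is Lipschitz near $\gamma z$ or regularly Gâteaux differentiable at $\gamma z$.*

*Proof.* All integrals without limits are over $[0,1]$.

**Step 1.** Take $w,h_k,w_k$ as in (iii). Since $z$ is optimal,

$$0\le\Delta_k+\int\frac{\varphi(z+h_kw_k)-\varphi(z)}{h_k}.$$

As $w_k\to w$ uniformly, the integrands are uniformly bounded, and their upper limit is $i_+\varphi(z(t))(w(t))\le\pi_t(w(t))$. Fatou's lemma yields

$$0\le\liminf_{k\to\infty}\Delta_k+\int\pi_t(w).\tag{2.2}$$

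Together with (iv), this proves (a).

**Step 2.** Assume (L). The choice $w=0$ gives $\psi(0)=0$. It follows that $\psi>-\infty$, because $\psi(c)=-\infty$ would put $(0,-1)=\lim(c/k,-1)$ in the closed cone $\operatorname{Epi}(\psi)$.

For $\xi=(x,y,v,a,b)\in X:=(L^p)^3\times\mathbb R^{2n}$, put $w(t)=a+\int_0^ty$ and define

$$A\xi=(x-w,\ v-w,\ b-w(1))\in Y:=(L^p)^2\times\mathbb R^n,$$

$$J(\xi)=\begin{cases}\psi(a,b)+\int\pi_t(v)&\text{if }(x(t),y(t))\in C(t)\text{ a.e.},\\ +\infty&\text{otherwise.}\end{cases}$$

The operator $A$ is linear and continuous, and $J$ is sublinear. Also $J$ is lower semicontinuous: $\psi$ is so, the integral is continuous, and the constraint passes to a.e. convergent subsequences. If $A\xi=0$ and $J(\xi)<+\infty$, then $x=v=w$ is a variation with $\gamma w=(a,b)$. Hence $J\ge0$ on $\ker A$ by (L).

Given $(u,u',c)\in Y$, let $\tilde w$ solve (i), (ii) for the pair $(u(t)-tc,\ c)$, and put $w(t)=\tilde w(t)-tc$. Then

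$$\xi=(w+u,\ \dot w,\ w+u',\ \tilde w(0),\ \tilde w(1))$$

satisfies $J(\xi)<+\infty$ and $A\xi=(u,u',c)$. Thus $A(\operatorname{Dom}J)=Y$.

Lemma 3.1 below now provides $(r,\alpha,\eta)\in Y^\star=(L^{p_\star})^2\times\mathbb R^n$ such that

$$\int\langle r,x-w\rangle+\int\langle\alpha,v-w\rangle+\langle\eta,b-w(1)\rangle\le J(\xi)\quad\text{for all }\xi\in X.$$

Define $q\in W^{1,p_\star}$ by

$$q(t)=\eta+\int_t^1(r+\alpha).$$

The terms containing $w$ add up to $\int\langle\dot q,w\rangle-\langle q(1),w(1)\rangle=-\langle q(0),a\rangle-\int\langle q,y\rangle$. Therefore

$$\big\langle(-q(0),q(1)),(a,b)\big\rangle+\int\langle\alpha,v\rangle+\int\big\langle(r,-q),(x,y)\big\rangle\le\psi(a,b)+\int\pi_t(v)\tag{2.3}$$

for all $\xi\in X$ with $(x(t),y(t))\in C(t)$ a.e.

**Step 3.** In (2.3) the groups $(a,b)$, $v$ and $(x,y)$ vary independently. We keep one at a time and set the others to zero.

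Keeping $(a,b)$ gives (0.3).

Next let $v$ equal $u\in\mathbb Q^n$ on an arbitrary measurable set and $0$ elsewhere. Outside one null set we obtain $\langle\alpha(t),u\rangle\le\pi_t(u)$ for all rational $u$, hence for all $u$. So $\alpha(t)\in\partial_a\varphi(z(t))$ a.e.

Finally let $P(t)$ be the projection of $\zeta(t)=(r(t),-q(t))$ onto $C(t)$. It is measurable by Lemma 1.3. As $C(t)$ is a closed convex cone, $\langle\zeta,P\rangle=|P|^2$ and $\langle\zeta-P,\cdot\rangle\le0$ on $C(t)$. The choice $(x,y)=P/(1+|P|)$ gives

$$\int\frac{|P|^2}{1+|P|}\le0.$$

Thus $P=0$ a.e., so $\langle\zeta(t),\cdot\rangle\le0$ on $C(t)$. This says that $r(t)\in DF(z(t),\dot z(t))^\star(q(t))$. Since $-\dot q=\alpha+r$, we have (0.2).

Conversely, let $q$ satisfy (0.2), (0.3) and let $w$ be a variation. By (0.2), $\pi_t(w)+\frac d{dt}\langle q,w\rangle\ge0$ a.e. Integrating and using (0.3) gives (L). ∎

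## 3. The abstract multiplier rule.

It remains to prove the classical fact used in Step 2 (compare [9], [10], [13]).

**(3.1) Lemma.** *Let $A$ be a continuous linear operator from a reflexive Banach space $X$ to a Banach space $Y$. Let $J:X\to\mathbb R\cup\{+\infty\}$ be sublinear and lower semicontinuous, with $J(0)=0$. If $A(\operatorname{Dom}J)=Y$ and $J\ge0$ on $\ker A$, then $\ell\circ A\le J$ for some $\ell\in Y^\star$.*

*Proof.* Put $V(\omega)=\inf\{J(\xi):A\xi=\omega\}<+\infty$. Choose $\xi'\in\operatorname{Dom}J$ with $A\xi'=-\omega$. Whenever $A\xi=\omega$ we have $J(\xi)+J(\xi')\ge J(\xi+\xi')\ge0$, so $V(\omega)>-\infty$. Thus $V$ is real-valued and sublinear, and the Hahn–Banach theorem gives a linear form $\ell\le V$.

The sets

$$D_k=A\{\xi:\|\xi\|\le k,\ J(\xi)\le k\},\qquad k=1,2,\dots,$$

cover $Y$. Each is the image of a closed bounded convex subset of $X$, so it is weakly compact, hence closed. By Baire's theorem some $D_k$ contains a ball. On that ball $\ell\le k$, so $\ell$ is continuous. ∎

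This completes the proof of Theorem 2.1.

## 4. Examples.

The first two examples show that (iv) cannot simply be omitted. They concern the statement in [3], and we make no claim about the formulation in [4]. A related failure of transversality, caused by mismatched notions of tangent cone, is discussed by Sussmann [12].

**(4.1) Example (a continuous cost).** Let $n=1$, $F\equiv\{0\}$, $\varphi=0$ and

$$g(a,b)=a+2\max\big\{0,\ |a|-\sqrt{|b-a|}\big\}.$$

The trajectories are the constants, and $g(a,a)=a+2|a|\ge0$. So $z=0$ is optimal.

We have $g(a,b)\ge a$ everywhere, and $g(ha,hb)=ha$ for $a\ne b$ and small $h>0$. Being closed, the intermediate cone to $\operatorname{Epi}(g)$ at the origin is therefore the half-space $\{(a,b,s):s\ge a\}$. Hence $\psi(a,b)=a$ and $\partial_ag(0,0)=\{(1,0)\}$.

Here $C(t)=\mathbb R\times\{0\}$. Condition (i) always holds and (ii) reads $\dot w=e$. The variations are the constants, which satisfy (iii) with $w_k=w$. So (H) holds. But (0.2) forces $\dot q=0$, whereas (0.3) forces $q(0)=-1$ and $q(1)=0$. Thus Theorem 2.1 of [3] fails as printed.

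**(4.2) Example (a linear endpoint constraint).** Let $n=2$, $\varphi=0$ and $K=\{x:|x_2|\ge x_1^2\}$. Let $F=\{0\}$ on $K$ and $F=\emptyset$ elsewhere. Put $g(a,b)=a_1$ if $a_2=0$, and $g(a,b)=+\infty$ otherwise. The only trajectory of finite cost is $z=0$.

We have $\psi=g$ and $C(t)=\mathbb R^2\times\{0\}$, so $w(t)=\int_0^te$ solves (i), (ii). The variations are the constants $(c,0)$, and $w_k=(c,h_kc^2)$ satisfies (iii). So (H) holds. Inequality (L) fails for $c=-1$, and by Theorem 2.1(b) there is no adjoint arc.

There is nevertheless a class of extended-valued costs for which (H) suffices. Put $\theta_0=(\gamma z,g(\gamma z))$. Following Rockafellar [11], $g$ is *directionally Lipschitz* at $\gamma z$ if there are $d\in\mathbb R^{2n}$ and $\beta\in\mathbb R$ such that

$$\theta+h(d',\beta)\in\operatorname{Epi}(g)\tag{4.3}$$

for all $\theta\in\operatorname{Epi}(g)$, $d'\in\mathbb R^{2n}$ and $h>0$ with $(\theta,d',h)$ near $(\theta_0,d,0)$. An example is a Lipschitz function plus the indicator of a convex set with nonempty interior.

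**(4.4) Proposition.** *If (H) holds and $g$ is directionally Lipschitz at $\gamma z$, then some $q\in W^{1,p_\star}$ satisfies (0.2) and (0.3).*

*Proof.* We verify (L). By (4.3), adding $(d,\beta)$ preserves $I_{\operatorname{Epi}(g)}(\theta_0)$, so $\psi(d)\le\beta$. Let $m$ be the affine arc with $\gamma m=d$, and let $\tilde w$ solve (i), (ii) for $u=m$, $e=-\dot m$. For a variation $w$ and $\varepsilon>0$, the arc $w^\varepsilon=w+\varepsilon(\tilde w+m)$ is again a variation. Let $h_k,w_k$ be the sequences that (iii) gives for $w^\varepsilon$.

Fix real numbers $s\ge\psi(\gamma w)$ and $\tilde s\ge\psi(\gamma\tilde w)$. Since $\operatorname{Epi}(\psi)$ is a convex cone inside $I_{\operatorname{Epi}(g)}(\theta_0)$, there are

$$(c_k,s_k)\to(\gamma w+\varepsilon\gamma\tilde w,\ s+\varepsilon\tilde s)\quad\text{with}\quad\theta_k=\theta_0+h_k(c_k,s_k)\in\operatorname{Epi}(g).$$

Apply (4.3) with $\theta=\theta_k$, $h=\varepsilon h_k$ and $d'=(\gamma w_k-c_k)/\varepsilon$, which tends to $d$. For large $k$ this gives $\Delta_k\le s_k+\varepsilon\beta$. By (2.2),

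$$0\le s+\varepsilon(\tilde s+\beta)+\int_0^1\pi_t(w^\varepsilon(t))\,dt.$$

Letting $\varepsilon\to0$ and then $s\downarrow\psi(\gamma w)$ proves (L), and Theorem 2.1(b) applies. ∎
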